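# Coupons and Reserve Prices in VCG Position Auctions: A Tight 1 − 1/e Guarantee for Regular Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertising platforms tune the VCG position auction with a few numbers per advertiser: a reserve price, a flat coupon and a percentage coupon (a boost). The same numbers must serve every slot. We determine how much of Myerson's optimal revenue this design guarantees when values are independent and regular. The answer is exactly $1-1/e$. It is attained by a randomized rule that sets each advertiser's numbers from her own distribution, without looking at the competitors or the slots. Without the percentage coupon, the best guarantee is exactly $1/2$, which monopoly reserves already achieve. Richer schedules help only once they are long: with $m$ slots, piecewise affine scores with $o(\log m)$ pieces cannot guarantee more than $1-1/e$ as $m$ grows, while $O(\log m)$ pieces guarantee $1-\varepsilon$ for any fixed $\varepsilon>0$.

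## Introduction

Most online advertisements are sold by ranking bids and filling slots from the top. The revenue-optimal ranking uses virtual values (Myerson 1981), so it needs a whole curve for every advertiser. Platforms instead keep a standard auction and attach a few parameters to each advertiser.

Shen et al. (2021) studied one such parameter, the coupon, in the VCG position auction. They split the auction into $m$ auctions with identical slots, designed heuristics for choosing coupons, and combined coupons with reserve prices. Their experiments favor this combination, but they give no revenue guarantee. Their decomposition also shows why a guarantee is hard to obtain. One set of parameters has to work in $m$ auctions at once, and the prices in these auctions can differ by orders of magnitude. To our knowledge, the best known guarantee for such a design with asymmetric regular bidders is still the factor $1/2$ of monopoly reserves (Hartline and Roughgarden 2009).

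We find the exact guarantees. All results assume independent regular values and compare with the optimal auction.

- Reserves, flat coupons and percentage coupons together earn at least $1-1/e$ of the optimal revenue, for all click-through rates and also under any matroid constraint (Theorem 2). Each bidder's parameters depend only on her distribution and two random numbers, up to a common normalization. If advertisers are independent draws from one population, monopoly reserves and a random percentage suffice (Theorem 1).
- Reserves and flat coupons guarantee exactly $1/2$, even when tuned to the whole market (Theorem 3).
- The constant $1-1/e$ is optimal, even for tuned piecewise affine scores with $o(\log m)$ pieces (Theorem 4). The order $\log m$ is sharp (Proposition 8).

The intuition is that a flat coupon changes relative prices at only one order of magnitude, while a percentage acts at all of them. A random percentage hedges over the slots. The flat part and the reserve then correct for bidders who are individually large.

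## Related Works

Our work belongs to the study of simple versus optimal auctions. For a single matroid, posted prices computed from the whole market earn $1-1/e$ of the optimum (Yan 2011). For a single slot, tuned eager reserves do better (Beyhaghi et al. 2021), although they are not optimal (Ma and Sivan 2020). For position auctions, Beyhaghi et al. (2021) obtain $0.6543$ without regularity. They combine a separate posted-price mechanism for each number of units, which takes up to $m$ prices per bidder and does not rank by a single score. Their mechanism is therefore outside the class we study. Within the class, coupons (Shen et al. 2020, 2021), boosts (Golrezaei et al. 2021), squashing (Lahaie and Pennock 2007) and anchoring (Roberts et al. 2013) have all been proposed. Fu et al. (2015) use random bid inflation for a different purpose, to improve prior-independent auctions with identical bidders.

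Several of our tools are borrowed. The law of our random percentage is the perturbation that Aggarwal et al. (2011) introduced to extend the RANKING algorithm of Karp, Vazirani, and Vazirani (1990). Identity (2) below underlies its primal-dual analysis (Devanur, Jain, and Kleinberg 2013) and the smoothness of first-price auctions (Syrgkanis and Tardos 2013). Proposition 5 is the concavity theorem of Dughmi, Roughgarden, and Yan (2011). Proposition 8 uses the discretization idea of Morgenstern and Roughgarden (2015).

## Preliminaries

### VCG Auction with Coupons

There are $n$ bidders and $m$ slots with click-through rates $\alpha_1\ge\dots\ge\alpha_m\ge\alpha_{m+1}=0$. Let $d_k=\alpha_k-\alpha_{k+1}$. Bidder $i$ has a reserve parameter $r_i\ge0$, a flat coupon $c_i\ge0$ and a factor $a_i\ge1$. She is *admitted* if her bid is at least $a_ir_i+c_i$. Admitted bidders are ranked by bid, with ties broken by index. In slot $j$ she pays

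$$\sum_{k=j}^m d_k\max\Big\{\frac{b_{(k+1)}-c_i}{a_i},\ r_i\Big\},\tag{1}$$

where $b_{(k+1)}$ is the $(k+1)$-th highest admitted bid, or $0$ if there is none. This is the VCG payment with an eager reserve, reduced first by $c_i$ per click and then by the fraction $1-1/a_i$. The case $a_i=1$ is the mechanism of Shen et al. (2021). The discounts are optional and the reserve is compulsory.

Following Shen et al. (2021), we view the auction as $m$ *layers*. Layer $k$ has weight $d_k$ and is won by the top $k$ admitted bidders.

**Proposition 1.** *It is a dominant strategy for bidder $i$ with value $v$ to accept the discounts and bid $a_iv+c_i$.*

*Proof.* By (1), her price in each layer does not depend on her own bid. The bid $a_iv+c_i$ wins every layer priced below $v$ and none priced above $v$. Declining a discount can only raise these prices. ∎

**Definition 1 (Scoring rule).** *A scoring rule is a reserve $r_i\ge0$ and a nondecreasing score function $s_i$ on $[r_i,\infty)$. Bidders with value at least $r_i$ are admitted and ranked by score, with ties broken by index. Each winner of a layer pays her threshold value in that layer. The rule has $K$ pieces if $[r_i,\infty)$ splits into at most $K$ intervals on each of which $s_i$ is affine.*

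Coupons give one-piece rules. Conversely, scores $\beta_iv+\gamma_i$ with $\beta_i>0$ and $\gamma_i\ge0$ become coupons when all of them are divided by $\min_j\beta_j$.

### Revenue Formulation

Values are independent. We write bidder $i$'s value as $v_i(q)$, where $v_i$ is nonincreasing and the quantile $q$ is uniform on $(0,1]$. The bidder is *regular* if $R_i(q)=qv_i(q)$ is concave and continuous on $[0,1]$, with $R_i(0)=0$. Her virtual value is the left derivative $\varphi_i=R_i'$, and $\varphi_i\le v_i$. Her monopoly revenue is $R_i^*=\max R_i$, which we may assume is positive. Her monopoly reserve is the value at a maximizing quantile. The function $v_i$ is continuous, and it is strictly decreasing apart from a possible atom at the top, on which $\varphi_i$ is constant.

**Proposition 2** (Myerson 1981). *The expected revenue of a layer is at most $\mathbb E\sum_i\varphi_i\mathbf 1\{i\text{ wins}\}$, with equality if $r_i\ge v_i(1)$ for all $i$. The optimal revenue is $\mathrm{OPT}=\sum_kd_k\mathrm{OPT}_k$, where $\mathrm{OPT}_k$ is the expected sum of the $k$ largest numbers $\varphi_i^+$.*

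For Theorems 1 and 2, a layer may be any loopless matroid on the bidders. Winners are then chosen greedily by score, and the layer's optimum is the expected maximum $\varphi^+$-weight of an independent set. Layer $k$ above is the uniform matroid of rank $k$.

## Problem Analysis

Put $\rho=1-1/e$ and $\kappa=1/\rho-1=1/(e-1)$. Throughout, $\beta$ denotes a random variable on $(0,1]$ with
$$\Pr[\beta\le b]=-\ln(1-\rho b).$$

**Proposition 3.** *We have $\mathbb E\beta=\kappa$, and for $b\in[0,1]$,*

$$\mathbb E\big[(1/\rho-\beta)\mathbf 1\{\beta>b\}\big]=1-b,\tag{2}$$

$$\int_b^1\Pr[\beta\le t]\,dt\le\kappa\Pr[\beta>b].\tag{3}$$

*Proof.* The density of $\beta$ at $b$ is $1/(1/\rho-b)$, which gives (2). Taking $b=0$ gives the mean. Both sides of (3) vanish at $b=1$. With $M=1-\rho b$, the derivative of the right side minus the left side is $-(1/e+M\ln M)/M\le0$. ∎

Next we reduce the revenue of a layer to quantities that involve one bidder at a time. Let $f(\boldsymbol x)$ be the expected rank of a random set $A$ that contains each $i$ independently with probability $x_i$. Then
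$$\partial_if(\boldsymbol x)=\Pr[i\notin\operatorname{span}(A\setminus i)].$$
If independent nonnegative weights have tail probabilities $\boldsymbol y(t)$, the expected maximum weight of an independent set is $\int_0^\infty f(\boldsymbol y(t))\,dt$.

Suppose the bidders' rules are drawn independently, with $r_i\ge v_i(1)$, and admitted types have positive scores and nonnegative virtual values. Write $s_i$ for the realized score, with $s_i=0$ if $i$ is not admitted. Define

$$x_i(t)=\Pr[s_i>t],\qquad \Pi_i(\theta)=\mathbb E\big[(\varphi_i/\rho-\theta)\mathbf 1\{s_i>\theta\}\big].$$

**Proposition 4.** *Let $g_i\ge0$ satisfy $\Pi_i(\theta)\ge\int_\theta^\infty g_i(t)\,dt$ for all $\theta\ge0$ and all $i$. Then the revenue of the layer satisfies*

$$\frac{\mathrm{Rev}}{\rho}\ge\int_0^\infty\Big[f(\boldsymbol x(t))+\sum_i\partial_if(\boldsymbol x(t))\big(g_i(t)-x_i(t)\big)\Big]dt .$$

*Proof.* Let $A_t=\{j:s_j>t\}$, and let $\theta_i$ be the least $t\ge0$ with $i\notin\operatorname{span}(A_t\setminus i)$. Then $\theta_i$ is independent of $(\varphi_i,s_i)$, and $\Pr[\theta_i\le t]=\partial_if(\boldsymbol x(t))$. Given the other scores, $i$ wins exactly on $\{s_i>\theta_i\}$, or on $\{s_i\ge\theta_i\}$ when $\theta_i>0$ and the tie favors her. The hypothesis covers the second case by a limit from the left. Hence

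$$\mathbb E\big[(\varphi_i/\rho-\theta_i)\mathbf 1\{i\text{ wins}\}\big]\ge\int_0^\infty g_i(t)\,\partial_if(\boldsymbol x(t))\,dt .$$

The winners in $A_t$ form a basis of $A_t$. Those with $\theta_i\le t$ are exactly the elements of $A_t$ not spanned by the rest of $A_t$. Counting the winners with $\theta_i>t$ and integrating over $t$ gives

$$\mathbb E\sum_i\theta_i\mathbf 1\{i\text{ wins}\}=\int_0^\infty\Big[f(\boldsymbol x(t))-\sum_ix_i(t)\partial_if(\boldsymbol x(t))\Big]dt .$$

This is finite, because $\Pi_i\ge0$ implies $\theta x_i(\theta)\le \mathbb E\varphi_i^+/\rho$. Sum the first display over $i$, add the second, and apply Proposition 2. ∎

## Warm up

We begin with a model in which advertisers are described by features.

**Definition 2 (Population case).** *Each bidder independently draws a feature vector from a common law. The platform observes it. The feature determines a regular value distribution, and the expected monopoly revenue is finite. The benchmark is the optimal auction that sees all features.*

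**Theorem 1.** *In the population case, give each bidder her monopoly reserve and the score $\beta_iv$, where the $\beta_i$ are independent copies of $\beta$. The expected revenue is at least $(1-1/e)\,\mathrm{OPT}$.*

*Proof.* Fix a feature, $\beta$ and $\theta$. The admitted quantiles with $\beta v>\theta$ form an initial interval, say of length $Q$, and $\theta Q\le\beta R(Q)$. They contribute $R(Q)/\rho-\theta Q\ge(1/\rho-\beta)\int_0^Q\varphi$ to $\Pi(\theta)$. Averaging with (2) gives

$$\Pi(\theta)\ge\mathbb E\big[\varphi^+(1-\theta/v)^+\big]\ge\mathbb E(\varphi-\theta)^+ .$$

So Proposition 4 applies with $g_i(t)=y(t):=\Pr[\varphi>t]$. All coordinates of $\boldsymbol x(t)$ are equal. The function $f$ is concave along the diagonal, because all its second partial derivatives are nonpositive. The integrand in Proposition 4 is therefore at least $f(y(t),\dots,y(t))$, which integrates to the layer's optimum. Sum over the layers. ∎

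With asymmetric bidders the last step fails, since $f$ is not concave in directions of mixed sign. The next section uses the flat coupon and the reserve to pay for this failure.

## Solution for the General Case

### Algorithm Design

**Algorithm 1.** Independently for each bidder $i$:

1. Draw $\beta_i$ with the law of $\beta$. Independently draw $\sigma_i$ uniformly from $(0,1)$.
2. Let $r_i$ be the lowest value whose virtual value is at least $\sigma_iR_i^*$.
3. Use the score $s_i(v)=\beta_iv+(1-\beta_i)R_i^*$.

The reserve exists because $\varphi_i(0+)\ge R_i^*$. Admitted values, and hence admitted scores, are at least $R_i^*$. In terms of (1), $a_i=\beta_i/\min_j\beta_j$ and $c_i=(1-\beta_i)R_i^*/\min_j\beta_j$.

**Theorem 2.** *For independent regular bidders, Algorithm 1 earns at least $(1-1/e)\,\mathrm{OPT}$ in expectation, in every position auction and every matroid environment. In particular, each such market has deterministic reserves, flat coupons and percentage coupons that earn this much.*

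### A Tangent Inequality

Let $\Lambda(x)=-\ln(1-x)$. For $x,y<1$ define
$$g(x,y)=x+(1-x)\big(\Lambda(y)-\Lambda(x)\big),$$
and put $g(1,1)=1$. Note that $g(x,x)=x$. Since $2x/(2-x)\le\Lambda(x)\le x/(1-x)$,

$$0\le g(x,y)\le\frac{x^2}{2-x}+(1-x)\Lambda(y).\tag{4}$$

**Proposition 5.** *If for each $i$ either $x_i=y_i$ or $x_i,y_i<1$, then*
$$f(\boldsymbol y)\le f(\boldsymbol x)+\sum_i\partial_if(\boldsymbol x)\big(g(x_i,y_i)-x_i\big).$$

*Proof.* Regard $f$ as a function of $\lambda_i=\Lambda(x_i)$. Its Hessian has entries $-\Pr[i\notin\operatorname{span}A,\ i\in\operatorname{span}(A\cup j)]$. For fixed $A$, this event defines an equivalence relation outside $\operatorname{span}A$, so its indicator matrix is positive semidefinite. Thus $f$ is concave in $\boldsymbol\lambda$, and the claim is the tangent inequality. Coordinates with $x_i=y_i=1$ follow by continuity. ∎

We apply this inequality to a spread of the virtual values. Let

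$$\tilde\varphi_i=\max\{\varphi_i,R_i^*\}\,\mathbf 1\{\varphi_i\ge\sigma_iR_i^*\},\qquad y_i(t)=\Pr[\tilde\varphi_i>t].$$

Then $\mathbb E[\tilde\varphi_i\mid\varphi_i]=\varphi_i^+$. The purpose of the spread is that $x_i(t)=y_i(t)$ for all $t<R_i^*$.

### The Single-Bidder Inequality

**Proposition 6.** *Under Algorithm 1, each bidder has $x(t)=y(t)$ or $x(t),y(t)<1$ at every $t\ge0$, and*
$$\Pi(\theta)\ge\int_\theta^\infty g(x(t),y(t))\,dt\quad\text{for all }\theta\ge0 .$$

*Proof.* Scale so that $R^*=1$. Replace $\varphi$ by $\varphi^+$, $R(q)$ by $\int_0^q\varphi^+$, and $v(q)$ by $R(q)/q$. This changes only types that are never admitted, and now $R(1)=v(1)=1$. Define the following functions of $q$:

$$u=\min\{\varphi,1\},\quad\psi=(\varphi-1)^+,\quad w=v-1,$$
$$z=\int_0^qu,\quad P=\int_0^q\psi,\quad N=v\,(q-z).$$

Type $q$ is admitted with probability $u(q)$, and its score is then $1+\beta w(q)$. Put $z_1=z(1)$. From $qv=P+z$ we get

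$$wz=P-N,\qquad N\ge q-z\ge0,\qquad P\le1-z_1,\qquad\psi\le w.\tag{5}$$

If $z_1=1$, the value is always $1$ and the claim is immediate. So assume $z_1<1$. Then $x,y\le z_1<1$. Also $w>0$ on $(0,1)$, and $N$ is absolutely continuous and vanishes near $0$.

For $\theta<1$ we have $x(\theta)=y(\theta)=z_1$, and both sides of the claim exceed their values at $1$ by $(1-\theta)z_1$. It remains to treat $\theta=1+\tau$ with $\tau\ge0$. Write $X(t)=x(1+t)$ and $Y(t)=y(1+t)=\Pr[\psi>t]$. Put

$$G(q)=\Pr[\beta w(q)>\tau],\qquad G_1(q)=\mathbb E\big[\beta\,\mathbf 1\{\beta w(q)>\tau\}\big].$$

Conditioning on an upper tail raises the mean, so $\kappa G\le G_1\le G$.

Let $Q=\sup\{q:\beta w(q)>\tau\}$, with $Q=0$ if the set is empty. If $Q>0$, then $\beta w(Q)=\tau$. Integrating a function against $G$ gives the expectation of its integral over $(0,Q)$. Integrating against $G_1$ does the same with an extra factor $\beta$. Integrals without limits below are over $q\in(0,1)$.

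**Step 1: the payoff.** We have $\Pi(1+\tau)=\int u(\varphi/\rho-1-\tau)G$ and $u\varphi=\psi+u^2$. By (5),
$$\tau\int uG=\mathbb E[\beta w(Q)z(Q)]=\int\psi G_1-\mathbb E[\beta N(Q)].$$
By (2), $G/\rho-G_1=(1-\tau/w)^+$. Since $\psi\le w$, we get $\psi(G/\rho-G_1)\ge(\psi-\tau)^+$. Hence

$$\Pi(1+\tau)\ge\int_\tau^\infty Y\,dt+\int(u^2/\rho-u)G+\mathbb E[\beta N(Q)].\tag{6}$$

**Step 2: the first term of (4).** Let $\eta=z/(2-z)$ and $\gamma=1-\eta$. Given $\beta$, the probability that the score exceeds $1+t$ is $z(q)$, where $q$ is the last quantile with $\beta w(q)>t$. Apply Jensen's inequality to the convex function $x^2/(2-x)$, and substitute $t=\beta w(q)$:

$$\int_\tau^\infty\frac{X^2}{2-X}\,dt\le\mathbb E\Big[\beta\int_0^Q\eta z\,(-w')\,dq\Big].$$

Differentiating $wz=P-N$ gives $-zw'=uw-\psi+N'$. The function $\gamma$ is nonnegative and nonincreasing, and $N\ge q-z$. Integration by parts therefore gives $\int_0^Q\gamma N'\ge\int_0^Q\gamma(1-u)$. Combining these facts,

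$$\mathbb E[\beta N(Q)]-\int_\tau^\infty\frac{X^2}{2-X}\,dt\ge\int\big[\gamma(1-u)-\eta(uw-\psi)\big]G_1.\tag{7}$$

**Step 3: the second term of (4).** We have
$$(1-X)\Lambda(Y)-Y=\int_0^{Y}\frac{q-X}{1-q}\,dq .$$
If $q<Y(t)$, then $\psi(q)>t$, and every type $q'\le q$ has $u(q')=1$ and $w(q')\ge\psi(q)$. So $X(t)\ge q\Pr[\beta\psi(q)>t]$. Exchange the integrals, then use (3) and $\psi\le w$:

$$\int_\tau^\infty\big[(1-X)\Lambda(Y)-Y\big]dt\le\int_{\psi>\tau}\frac{q\psi}{1-q}\int_{\tau/\psi}^1\Pr[\beta\le b]\,db\,dq\le\kappa\int\frac{q\psi}{1-q}G.\tag{8}$$

By (4) and (6)–(8), it suffices to prove $\int\Delta\ge0$, where

$$\Delta=(u^2/\rho-u)G+\big[\gamma(1-u)-\eta(uw-\psi)\big]G_1-\kappa\frac{q\psi}{1-q}G .$$

**Step 4: a pointwise bound.** Regard $\gamma=2(1-z)/(2-z)$ as a function of $z$, and let $h(z)=2(1-\sqrt\gamma)^2$. We claim that

$$\Delta\ge\kappa Gu\Big[\frac{z_1-z}{2}-h(z)\Big].\tag{9}$$

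Suppose first that $u=1$. Then $z=q$ and $qw=P\le1-z_1$. Since $\kappa>1/2$, we have $\eta G_1\le\kappa Gq/(1-q)$. Thus

$$\Delta\ge\kappa G\Big(1-\frac{qw}{1-q}\Big)\ge\kappa G\,\frac{z_1-z}{1-z},$$

which implies (9).

Now suppose that $u<1$, so $\psi=0$. By (5),
$$\eta w\le\frac{1-z_1}{2-z}\le\frac\gamma2-\frac{z_1-z}{2}.$$
Hence
$$\Delta\ge D+\kappa Gu\,\frac{z_1-z}{2},\qquad D:=(u^2/\rho-u)G+\gamma(1-3u/2)G_1 .$$

If $u\ge2/3$, use $\gamma G_1\le G$ to get $D\ge(u^2/\rho-5u/2+1)G$. This is nonnegative because $25/4<4/\rho$.

If $u<2/3$, use $G_1\ge\kappa G$, together with $1/(\rho\kappa)=e$ and $eu^2+\gamma\ge2u\sqrt{e\gamma}$:

$$D\ge\kappa G\big[eu^2-(e-1)u+\gamma-\tfrac32\gamma u\big]\ge-\kappa Gu\big[e-1+\tfrac32\gamma-2\sqrt{e\gamma}\big].$$

The last bracket is at most $h(z)$. Indeed, $h$ minus that bracket equals $\gamma/2-(4-2\sqrt e)\sqrt\gamma+3-e$. This quadratic in $\sqrt\gamma$ is positive, because $(4-2\sqrt e)^2<0.50<2(3-e)$. This proves (9).

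**Step 5: integration.** Since $dz=u\,dq$, (9) gives

$$\int\Delta\ge\kappa\,\mathbb E\int_0^{z(Q)}\Big[\frac{z_1-\zeta}{2}-h(\zeta)\Big]d\zeta .$$

For $0\le Z\le z_1$, we have $\int_0^Z(z_1-\zeta)/2\,d\zeta\ge Z^2/4$. The function $\gamma$ is concave, so $h$ is convex, and $h(0)=0$. Therefore $\int_0^Zh\le Z^2\int_0^1h$. Finally, $\int_0^1\gamma=2-2\ln2$ and $\int_0^1\sqrt\gamma=2-\sqrt2\ln(1+\sqrt2)$, so

$$\int_0^1h=4\sqrt2\ln(1+\sqrt2)-4\ln2-2<0.214<\tfrac14 .$$

Hence $\int\Delta\ge0$. ∎

*Proof of Theorem 2.* Fix a layer. Propositions 4, 6 and 5 give $\mathrm{Rev}/\rho\ge\int_0^\infty f(\boldsymbol y(t))\,dt$. The right side is the expected maximum $\tilde\varphi$-weight of an independent set. That maximum is convex in the weights, and $\mathbb E[\tilde{\boldsymbol\varphi}\mid\boldsymbol\varphi]=\boldsymbol\varphi^+$. By Jensen's inequality it is at least the layer's optimum. The rules do not depend on the layer, so we may sum over layers. Some realization of the rules earns at least the average. ∎

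## Revenue Comparison

We now bound what tuned rules can earn. The rules may depend on the entire market. It suffices to consider deterministic rules, since randomized ones are averages of them. Constants in $O(\cdot)$ are absolute.

### Markets with Many Price Scales

Fix a small $\varepsilon>0$ and $B\ge1$, and then a number $\Gamma$ that is large in terms of both. Take $L\ge1$ and $n>2\Gamma^{2L}/\varepsilon$. Write $\operatorname{avg}$ for the average over bidders. Choose cutoffs $H_{il}\in[1,B]$ such that $\chi=\operatorname{avg}1/H_{il}$ is the same for all $l\le L$. Define

$$R_i(q)=\sum_{l=1}^L\min\{\Gamma^l/n,\ H_{il}\Gamma^{-l}q\},\qquad k_l=\lceil(1+\varepsilon)\chi\Gamma^{2l}\rceil .$$

Layer $k_l$ has weight $\Gamma^{-l}$, and all other layers have weight zero. The bidders are regular with $\varphi_i\ge0$, and $k_L\le2\Gamma^{2L}$.

At scale $l$, describe a sale probability $Q$ of bidder $i$ by the normalized quantity $X=nQ\Gamma^{-2l}$ and the normalized price $p=\Gamma^lv_i(Q)$. Then $Xp=n\Gamma^{-l}R_i(Q)$. If $Q=0$, put $p=\infty$ and $Xp=0$.

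**Proposition 7.** *These markets have the following properties.*

(a) *If $p\ge\varepsilon$, then $Xp\le1+\varepsilon$. If $p>H_{il}+\varepsilon$, then $Xp\le\varepsilon$.*

(b) $\mathrm{OPT}\ge(1-\varepsilon)L$.

(c) *For any scoring rules there are levels $t_l\in[-\infty,\infty)$ and sale probabilities, with normalizations $X_{il},p_{il}$, such that*
$$\operatorname{avg}X_{il}\le\chi+O(\varepsilon),\qquad\mathrm{Rev}\le\sum_l\operatorname{avg}X_{il}p_{il}+O(\varepsilon L).$$
*If $\varepsilon\le p_{il}<\infty$, then $\Gamma^{-l}p_{il}$ is the infimum of $\{v\ge r_i:s_i(v)>t_l\}$ or of $\{v\ge r_i:s_i(v)\ge t_l\}$.*

*Proof.* (a) Put $\xi=2B/\Gamma$. Bound the terms of $R_i$ before $l$ by their first entries, and the terms after $l$ by their second entries. This gives
$$Xp\le\min\{1,H_{il}X\}+\xi(1+X).$$
If $p\ge\varepsilon$, then $Xp\le(1+\xi)/(1-\xi/\varepsilon)$. If $p>H_{il}+\varepsilon$, then $Xp\le\xi(B+\varepsilon)/(\varepsilon-\xi)$. Both claims follow for large $\Gamma$.

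(b) In layer $k_l$, consider the bidders with quantile below $\Gamma^{2l}/(nH_{il})$. Serve all of them if there are at most $k_l$. Their expected number is $\chi\Gamma^{2l}$, so by Chebyshev's inequality each is served with conditional probability at least $1-\varepsilon$. The virtual surplus is at least $(1-\varepsilon)\Gamma^l$.

(c) Fix $l$. If the expected number of admitted bidders is at most $(1+\varepsilon)k_l$, put $t_l=-\infty$ and say that every admitted bidder *clears*. Otherwise choose a level $t_l$ and an index cutoff for ties at $t_l$. Say that the bidders ranked at or above this cutoff clear. We can make the number $Z$ of clearing bidders satisfy $0\le\mathbb EZ-(1+\varepsilon)k_l\le1$. Then $\Pr[Z\le k_l]\le\varepsilon$ by Chebyshev's inequality.

Let $Q_{il}$ be the probability that $i$ clears. The bound on $\operatorname{avg}X_{il}$ follows. Winners who clear contribute virtual surplus at most $\sum_iR_i(Q_{il})=\Gamma^l\operatorname{avg}X_{il}p_{il}$.

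If $i$ wins without clearing, fewer than $k_l$ others clear. This event is independent of $v_i$ and implies $Z\le k_l$. Such winners contribute at most
$$\varepsilon k_l\Gamma^{-l}+\varepsilon\sum_i\mathbb E\big[\varphi_i\mathbf 1\{\varphi_i>\Gamma^{-l}\}\big]=O(\varepsilon\Gamma^l),$$
where we used (a). Proposition 2 now gives the revenue bound.

Finally, $v_i(1)<\varepsilon\Gamma^{-L}$. So $\varepsilon\le p_{il}<\infty$ forces $0<Q_{il}<1$, and then $v_i(Q_{il})$ is the infimum of the values with which $i$ clears. ∎

### Flat Coupons

**Theorem 3.** *Over position auctions with independent regular bidders, the infimum of the fraction of $\mathrm{OPT}$ earned by the best flat coupons and reserves is exactly $1/2$.*

*Proof.* With regular bidders and a matroid constraint, VCG with monopoly reserves earns at least half of the optimum (Hartline and Roughgarden 2009). Apply this to each layer for the lower bound.

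For the upper bound let $B=1/\varepsilon$. Give half of the bidders $H_{il}=1$ for all $l$, and the other half $H_{il}=B$ for all $l$. Then $\chi=(1+\varepsilon)/2$. At scale $l$, call a bidder *low* if $p_{il}\in[\varepsilon,1+\varepsilon]$, and *high* if $p_{il}\in[1+2\varepsilon,B+\varepsilon]$. Let $\mathrm{lo}_l$ and $\mathrm{hi}_l$ be the fractions of low and high bidders.

We bound $\operatorname{avg}X_{il}p_{il}$ in two ways, using Proposition 7.

- Prices below $1+2\varepsilon$ contribute at most $1/2+O(\varepsilon)$, by the bound on quantities. All other prices contribute at most $\mathrm{hi}_l+O(\varepsilon)$.
- Prices above $1+\varepsilon$ contribute at most $1/2+O(\varepsilon)$, since only half of the bidders have cutoff $B$. All other prices contribute at most $\mathrm{lo}_l+O(\varepsilon)$.

Hence $\mathrm{Rev}\le L/2+\sum_l\min\{\mathrm{lo}_l,\mathrm{hi}_l\}+O(\varepsilon L)$.

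For a low or high bidder, $\Gamma^{-l}p_{il}=\max\{r_i,t_l-c_i\}$. The intervals $W_l=[\varepsilon\Gamma^{-l},(B+\varepsilon)\Gamma^{-l}]$ are disjoint, so each reserve lies in at most one of them. Let $\mathrm{lo}'_l$ and $\mathrm{hi}'_l$ count only bidders with $r_i\notin W_l$. If $i$ is such a low bidder and $j$ is such a high bidder, then $c_i-c_j\in W_l$. For each ordered pair this happens at most once, so $\sum_l\mathrm{lo}'_l\mathrm{hi}'_l\le1$. By Cauchy–Schwarz,
$$\sum_l\min\{\mathrm{lo}_l,\mathrm{hi}_l\}\le1+\sum_l\sqrt{\mathrm{lo}'_l\mathrm{hi}'_l}\le1+\sqrt L .$$
Take $L\ge\varepsilon^{-2}$ and let $\varepsilon\to0$. ∎

### Piecewise Affine Scores

**Theorem 4.** *For every $\varepsilon>0$ there are $c>0$ and $m_0$ with the following property. For each $m\ge m_0$, there is a position auction with $m$ slots and independent regular bidders in which all scoring rules with at most $c\ln m$ pieces earn at most $(1-1/e+\varepsilon)\,\mathrm{OPT}$. In particular, the constant in Theorem 2 is optimal.*

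*Proof.* We prove the bound with $O(\varepsilon)$ in place of $\varepsilon$.

**The cutoffs.** Let $H^*$ satisfy
$$\Pr[H^*\ge h]=\frac{h}{e(h-\rho)}\qquad(h\ge1),$$
so that $H^*=\infty$ with probability $1/e$. Partial fractions give $\mathbb E[1/H^*]=1-\kappa$.

Put $B=\lceil1/\varepsilon\rceil$. Let $H$ be uniform on the list of the $B$ values of $\min\{H^*,B\}$ at the upper quantiles $1/B,2/B,\dots,1$. Then $H$ is stochastically below $H^*$, its largest value is $B$, and $\chi=\mathbb E[1/H]\le1-\kappa+2\varepsilon$. Use each of the $B^L$ sequences of list entries equally often as a bidder's cutoff vector. The cutoffs of a random bidder are then independent copies of $H$.

**One scale.** For $\rho<p\le B+\varepsilon$, let $\operatorname{bin}(p)$ be the least support point $h$ of $H$ with $p\le h+\varepsilon$. For other $p$, let $\operatorname{bin}(p)=\bot$. Define
$$U(H,h)=(1-\rho/h)\mathbf 1\{H\ge h\},\qquad U(H,\bot)=0 .$$
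Then $0\le U\le1$, and $\mathbb E\,U(H,h)\le1/e$ for every fixed $h$. Proposition 7(a) gives
$$X_{il}p_{il}-\rho X_{il}\le U(H_{il},\operatorname{bin}(p_{il}))+2\varepsilon .$$
By Proposition 7(c),

$$\mathrm{Rev}\le\rho(1-\kappa)L+\operatorname{avg}\sum_lU(H_{il},\operatorname{bin}(p_{il}))+O(\varepsilon L).\tag{10}$$

**Patterns.** Fix the levels $t_l$, which are common to all bidders, and consider a rule with $K\le L$ pieces. The windows $[\rho\Gamma^{-l},(B+\varepsilon)\Gamma^{-l}]$ are disjoint. Mark scale $l$ if its window contains the left endpoint of a piece. At most $K$ scales are marked.

Suppose $l$ is unmarked and $\operatorname{bin}(p_{il})\ne\bot$. Then the window lies in the interior of one piece $av+b$. The price $\Gamma^{-l}p_{il}$ is the infimum described in Proposition 7(c). This forces $a>0$, $t_l>-\infty$ and $\Gamma^{-l}p_{il}=(t_l-b)/a$.

Define the rule's *pattern* $\boldsymbol h$ as follows. If $l$ is unmarked, $t_l$ is finite, and the window lies in a piece $av+b$ with $a>0$, put $h_l=\operatorname{bin}(\Gamma^l(t_l-b)/a)$. Otherwise put $h_l=\bot$. Then bidder $i$'s sum in (10) is at most $K+\sum_lU(H_{il},h_l)$.

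We count the possible patterns. The left endpoints can be placed among the windows and the gaps between them in at most $\binom{2L+K}{K}$ ways. If a piece contains $L_j$ windows, its entries are determined by the signs of at most $(B+1)L_j$ affine functions of $(a,b)$, or by $a=0$. An arrangement of $M$ lines in the plane has at most $2M^2+1$ faces of all dimensions. By the AM–GM inequality, the number of patterns is at most

$$T=\binom{2L+K}{K}\big(2(B+1)(L/K+1)\big)^{2K}.$$

So there is $\delta=\delta(\varepsilon)\in(0,\varepsilon)$ such that $K\le\delta L$ implies $\ln T\le\varepsilon^2L$.

**Averaging.** For a fixed pattern and a random bidder, $\sum_lU(H_{il},h_l)$ is a sum of $L$ independent variables in $[0,1]$, with mean at most $L/e$. By Hoeffding's maximal inequality, its expected maximum over all patterns is at most
$$L/e+\sqrt{L\ln T/2}\le L/e+\varepsilon L .$$
Since $\rho\kappa=1/e$, (10) becomes $\mathrm{Rev}\le(\rho+O(\varepsilon))L$. Compare this with Proposition 7(b).

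Given a large $m$, take $L=\lfloor\ln(m/2)/(2\ln\Gamma)\rfloor$, add slots with zero click-through rate, and set $c=\delta/(3\ln\Gamma)$. ∎

The logarithm in Theorem 4 cannot be replaced by a faster-growing function.

**Proposition 8.** *Let $0<\varepsilon<1/2$. Every position auction with $m$ slots and independent regular bidders has scoring rules with $O(\varepsilon^{-1}\log(m/\varepsilon))$ pieces that earn at least $(1-2\varepsilon)\,\mathrm{OPT}$.*

*Proof.* Put $\mu_j=\varepsilon(1+\varepsilon)^j$ for $0\le j\le J$, where $J$ is the first index with $\mu_J\ge m/\varepsilon$. Let $t_j$ be the least $t\ge0$ with $\sum_i\Pr[\varphi_i>t]\le\mu_j$. Split $[0,\infty)$ into classes: the points $t_j$ and the intervals that remain. Use monopoly reserves, and score each bidder by the rank of the class containing her virtual value.

Fix layer $k$ and a level $t\ge0$, and let $M$ count the bidders with $\varphi_i>t$. The *loss* is $\min\{M,k\}$ minus the number of winners with $\varphi_i>t$. By Proposition 2, it suffices to bound the expected loss by $2\varepsilon\,\mathbb E\min\{M,k\}$ and integrate over $t$.

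If the loss is positive, then $t$ lies in an interval class $C$, and the loss is at most the number of winners with $\varphi_i\in C$ and $\varphi_i\le t$. Each of them displaces another bidder whose virtual value exceeds $t$. If $C$ is the top class, its total mass is at most $\varepsilon$, so the expected loss is at most $\varepsilon\Pr[M\ge1]$.

Otherwise let $t_j$ be the upper end of $C$, with $j$ as large as possible. Let $S\le M$ count the bidders with $\varphi_i\ge t_j$. Then $\mathbb ES\ge\mu_j$, and by independence
$$\mu_j\Pr[S\le k]\le\mathbb E\big[S\,\mathbf 1\{S\le k+1\}\big]\le2\,\mathbb E\min\{M,k\}.$$
A bidder in $C$ wins only if fewer than $k$ others are counted by $S$. If $j<J$, the mass of $C$ is at most $\varepsilon\mu_j$. If $j=J$, the loss is at most $k\le\varepsilon\mu_j$. In both cases the expected loss is at most $\varepsilon\mu_j\Pr[S\le k]$, which gives the required bound. ∎

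## Conclusion

For independent regular bidders in VCG position auctions, reserves and flat coupons guarantee exactly half of the optimal revenue. Adding a percentage coupon raises the guarantee to exactly $1-1/e$, and a fixed improvement beyond that requires order $\log m$ pieces per bidder.

The impossibility results use many slots whose click-through rates span many orders of magnitude, so they do not conflict with gains from flat coupons in markets with few slots. The exact guarantees for a fixed number of slots remain open. We also do not know whether percentage coupons and reserves alone reach $1-1/e$ outside the population case.
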